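# Near-Linear-Time Energy Minimization for Stochastic DAG Tasks under Convex Power Functions of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A task follows a random path through a directed acyclic graph (DAG) of jobs with random sizes. It must meet a hard deadline on a processor whose speed can be changed at no cost. Anselmi, Gaujal and Gottlieb described the policy of least expected energy for the power function $s^\alpha$ with unrestricted speeds, and gave a discretization that converges at an unspecified rate.

We treat all convex power functions of polynomial growth, with bounded, unbounded or finitely many speeds, and arbitrary bounded size distributions. A deterministic algorithm returns a policy that always meets the deadline and is within a factor $1+\varepsilon$ of optimal. It takes $\tilde O(S/\varepsilon)$ arithmetic operations when the distributions are finite lists of total length $S$. For arbitrary distribution functions on a graph with $A$ arcs, it takes $\tilde O(A/\varepsilon^2)$ operations. The notation hides constants depending on the growth exponent, and logarithms of the input size, of $1/\varepsilon$, and of the ratio of worst-case to mean work.

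For $s^\alpha$ with unrestricted speeds, we reduce the cost to $\tilde O(A/\sqrt\varepsilon)$, with a number of speed changes per job that is worst-case optimal up to a logarithm. We also characterize optimal policies for $s^\alpha$ and for compact speed ranges, without assuming densities. Computing the exact optimal energy is #P-hard already with two speeds.

**Keywords:** Energy minimization, speed scaling, hard deadline, stochastic task graph, approximation scheme.

## 1 Introduction

Running a task fast wastes energy if the task turns out to be short. Running it slowly may force an expensive finish. When the work is random, a scheduler must balance these risks and revise its choice as jobs complete.

Anselmi, Gaujal and Gottlieb [1] study this problem for a task that follows a random path in a DAG. Their main result [1, Theorem 5] expresses the optimal policy through one second-order differential equation per job. It assumes that the power is $s^\alpha$ and that every speed is available. Their discretization with $N$ points per job costs $O(AN)$ operations and converges as $N\to\infty$, with no stated rate. They leave general convex power functions and finite speed sets open.

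### 1.1 Motivation and Practical Relevance

*Why general power functions?* Processors have a top speed, draw static power, and often offer only a few frequencies. Each of these features destroys the scaling law that reduces a job to a single constant in [1]. A function of the remaining time must then be propagated through the graph.

*Why a bound that is insensitive to depth?* That function has to be compressed at every step, and a program may have very many steps. If the compression errors add up, deep graphs require finer representations and the running time becomes superlinear.

### 1.2 Contribution

We assume bounded job sizes, free speed changes, and the convexity and growth conditions of Section 3.1. Running times count real arithmetic operations and function evaluations.

- **General power functions.** Theorem 7, the main result, computes a feasible policy within $1+\varepsilon$ of optimal. The cost is $\tilde O(S/\varepsilon)$ for finitely supported sizes and $\tilde O(A/\varepsilon^2)$ for arbitrary sizes. Routing may depend on the realized sizes. The depth of the graph affects the cost per arc only through logarithms.
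- **The model of [1].** For $s^\alpha$ with unrestricted speeds, Theorem 4 replaces the second-order equations by an integral equation valid for every distribution. Theorem 5 shows that $N$ constant-speed blocks per job give relative error $\tilde O(N^{-2})$ at cost $\tilde O(AN)$, and that the exponent $2$ is best possible.
- **Structure and hardness.** Theorem 6 characterizes optimal policies when the useful speeds lie in a compact range. Proposition 3 shows that the exact optimal energy is #P-hard to compute with two speeds.

The main new tool is an auxiliary function that is compatible with all three operations of the algorithm: performing work, averaging over successors, and interpolating. It charges the interpolation errors to the energy spent, rather than to the number of steps.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains reductions and the hardness result. Section 5 treats the power law, Section 6 treats general power functions, and Section 7 lists open questions.

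## 2 Related Work

**A Single Job.** Lorch and Smith [2] found the optimal profile for one job under a power law. Anselmi and Gaujal treated one job with finitely many speeds [3], and with bounded speed and a general power function [4].

**Several Jobs under a Power Law.** Scalar backward recursions are known for discrete workloads. Seo, Kim and Chung [5] obtained one for control-flow graphs with deterministic blocks. Zhang et al. [6] and Xu, Mossé and Melhem [7] treated sequences of stochastic jobs. Theorem 4 extends these recursions, and the equations of [1], to arbitrary distributions.

**Approximation Schemes.** The closest algorithmic result is that of Xu, Melhem and Mossé [8]. They give an approximation scheme for a sequence of jobs with finitely many sizes and speeds. They also allow switching overheads, which we do not. General schemes for stochastic dynamic programs with a scalar state are due to Halman and coauthors [9–11]. These divide the error budget among the stages, which gives time bounds at least quadratic in the number of stages.

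Recent work bounds the iterations of stochastic dual dynamic programming by a polynomial in the horizon [12]. Exact convex value functions can also be computed on scenario trees [13], but unfolding a DAG into a tree may take exponential space.

**Sources of the Techniques.** Merging slope lists to compute an infimal convolution is standard; see, for example, [13]. Our refinement rule was inspired by the q-digest of Shrivastava et al. [14], a dyadic summary that tolerates repeated merging. Comparison through an auxiliary function is a classical method for Hamilton–Jacobi schemes [15]. Theorem 6 applies standard convex duality and is analogous to the Euler equation for consumption with an uncertain lifetime [16].

**Positioning of our Work.** We know of no earlier approximation scheme for this problem, with bounded or discrete speeds, whose cost is nearly linear in the size of the task. For the power law, we know of no earlier convergence rate that holds for all bounded distributions and all DAGs.

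## 3 Energy-Optimization Framework

### 3.1 Processing Unit

We use the *pace* $x=1/s$, which is the time per unit of work, and the energy $q(x)$ per unit of work. Paces are positive and at least $x_0=1/s_{\max}$, with $x_0=0$ if the speed is unbounded. We assume that $q$ is positive, convex and nonincreasing, and that for a known $\kappa\ge1$,

$$x^\kappa q(x)\ \text{is nondecreasing}.\tag{1}$$

In particular, $-xq'(x+)\le\kappa q(x)$. This covers two kinds of processor.

- *A closed interval of speeds.* Let the power $P$ be positive and convex, with $P(s)/s^{\kappa+1}$ nonincreasing. Take $q(x)$ to be the least value of $P(s)/s$ over available speeds $s\ge1/x$. Polynomials with nonnegative coefficients and degree at most $\kappa+1$ qualify. For $P(s)=s^\alpha$ with unrestricted speeds, $q(x)=x^{1-\alpha}$.
- *A finite set of speeds with arbitrary positive powers.* Take the largest convex nonincreasing function below the points $(1/s,P(s)/s)$. It satisfies (1) for some $\kappa$.

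No physical policy beats this model. Conversely, a block of work at constant pace can be executed with at most two speeds, within the time and energy that the model charges for the whole block.

### 3.2 Task

The jobs are $1,\dots,K$, and $0$ denotes the exit. Execution starts at job $1$, from which all jobs are reachable. The DAG has $A$ arcs, including those to the exit, and $\mathrm{Succ}(i)$ is the nonempty set of successors of job $i$.

Job $i$ has size $W_i\in[0,M_i]$, where $M_i>0$. Its size and successor are drawn jointly, independently of the past. Put

$$F_{ij}(w)=\mathbb P(W_i\le w,\text{ next is }j),\qquad F^c_{ij}(w)=F_{ij}(M_i)-F_{ij}(w),\qquad F_i^c=\sum_jF^c_{ij}.$$

Let $M$ be the largest sum of the $M_i$ along a path, and let $\bar W>0$ be the expected total work. The algorithms are given a bound $R\ge M/\bar W$, which affects their cost only logarithmically.

### 3.3 Scheduler

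The scheduler learns the size and successor of a job when the job ends. A policy is *feasible* if it meets the deadline $D>0$ on every path and for all sizes in the intervals $[0,M_i]$. We assume $D\ge x_0M$, since otherwise no policy is feasible.

### 3.4 Problem Statement

Let $\mathcal E^*$ be the infimum of the expected energy over feasible policies. Given $\varepsilon\in(0,1/2]$, we seek a feasible policy with expected energy at most $(1+\varepsilon)\mathcal E^*$. Real arithmetic, comparisons, real powers, and evaluations of $q$ and $F_{ij}$ have unit cost. Constants in $O(\cdot)$ may depend on $\kappa$ or $\alpha$, except that the constant in $O(\kappa\delta)$ is absolute.

## 4 Existing Results and Preliminaries

### 4.1 The Principle of Optimality

Suppose $x_0>0$. Put $d_0=0$ and $d_i=x_0M_i+\max_{j\in\mathrm{Succ}(i)}d_j$. Within a job, a policy is a profile $x(w)\ge x_0$, with elapsed time $\tau(w)=\int_0^wx$. As in [1], the principle of optimality gives $\mathcal E^*=V_1(D)$, where $V_0=0$ and, for $t\ge d_i$,

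$$V_i(t)=\inf_x\Big\{\int_0^{M_i}F_i^c\,q(x)\,dw+\sum_j\int V_j(t-\tau(w))\,dF_{ij}(w)\ :\ t-\tau(M_i)\ge\max_{j\in\mathrm{Succ}(i)}d_j\Big\}.\tag{2}$$

The function $q$ is Lipschitz with constant $\lambda_1:=\kappa q(x_0)/x_0$.

**Lemma 1.** *Each $V_i$ is convex, nonincreasing and $\lambda_1$-Lipschitz on $[d_i,\infty)$.*

*Proof.* Use induction in reverse topological order. The objective is jointly convex in $(t,x)$ and nonincreasing in $t$, and the constraints are linear. This gives the first two properties.

Take a feasible profile for $t$ and let $0\le\Delta\le t-d_i$. Then $\tau'(w)=\max\{x_0w,\tau(w)-\Delta\}$ is feasible for $t-\Delta$, and its pace is nowhere larger than $x$. If the job ends at $W$, put $e=\tau(W)-\tau'(W)\in[0,\Delta]$. The job costs at most $\lambda_1e$ more, and its successor has $\Delta-e$ less time. The total increase is at most $\lambda_1\Delta$. ∎

For use in proofs only, extend $q$ to $(0,x_0)$ by $q(x)=q(x_0)(x_0/x)^\kappa$. The extension is convex and satisfies (1). With $H(\lambda)=\inf_{x\ge x_0}\{q(x)+\lambda x\}$, we have, for all $z>0$,

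$$q(\rho z)\le\rho^{-\kappa}q(z)\quad(0<\rho\le1),\qquad H(\lambda)\le q(z)+\lambda z\quad(0\le\lambda\le\lambda_1).\tag{3}$$

Also $H(\lambda_1)=q(x_0)+\lambda_1x_0$.

### 4.2 Reduction to Finite Data

We now allow $x_0=0$ again. Put $x_*=RD/M$ and $E_0=Dq(x_*)/x_*$. Under a feasible policy, the pace averaged over the expected work is at most $D/\bar W\le x_*$. Jensen's inequality therefore gives

$$\mathcal E^*\ge\bar Wq(x_*)\ge E_0.$$

**Lemma 2.** *Let $0<\delta\le1/(4\kappa)$. The following successive changes multiply $\mathcal E^*$ by at most $1+O(\kappa\delta)$.*

*(a) Raise $x_0$ to $\max\{x_0,\delta D/M\}$.*

*(b) Replace $q$ by a piecewise affine $\tilde q\ge q$ that has $O(\delta^{-1}\log(R/\delta))$ pieces and satisfies our assumptions with exponent $2\kappa$.*

*(c) Round each $W_i$ up to a grid of $O(\delta^{-1}\log(KR/\delta))$ points in $(0,M_i]$.*

*A feasible policy for the modified instance can be run on the original one with no more time or energy. After (a) and (b), the ratio $\Gamma:=\lambda_1D/E_0$, with $E_0$ unchanged, satisfies $1\le\Gamma\le2\kappa(R/\delta)^{\kappa+1}$.*

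*Proof.* (a) Simulate a feasible policy, replacing each pace $x$ by $(1-\delta)x+\delta D/M$. The deadline is still met. By (1), the energy grows by a factor at most $(1-\delta)^{-\kappa}$.

(b) Interpolate $q$ at the points $x_0(1+\delta)^k$, up to the first such point $x_1\ge\kappa x_*/\delta$, and continue by a constant. Below $x_1$, (1) gives $\tilde q\le(1+\delta)^\kappa q$ and

$$-x\tilde q'(x+)\le\kappa(1+\delta)^{\kappa+1}\tilde q(x)\le2\kappa\tilde q(x).$$

Above $x_1$, we have $\tilde q(x)\le q(x)+x\kappa q(x_1)/x_1\le q(x)+\delta xE_0/D$. The last term adds at most $\delta E_0$ over an execution. The bounds on $\Gamma$ follow from (1) and $1\le x_*/x_0\le R/\delta$.

(c) Write $q$ and $\kappa$ for the modified function and exponent. Put $w_0=\delta M/(K\Gamma)$. The grid consists of $M_i$ and the points $w_0(1+\delta)^k$ below it. The rounded size then satisfies $W\le W'\le w_0+(1+\delta)W$.

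Given a feasible profile $x$ in (2), define

$$\sigma(w)=x_0\min\{w,w_0\}+\tau\Big(\frac{(w-w_0)^+}{1+\delta}\Big),\qquad\tau'(w)=\max_{u\le w}\{\sigma(u)+x_0(w-u)\}.$$

Let $z$ and $x'$ be the derivatives of $\sigma$ and $\tau'$. Since $x\ge x_0$, we have $\sigma\le\tau'\le\tau$ and $x'\ge x_0$. Thus $x'$ is feasible.

Almost everywhere, $x'$ equals $z$ or $x_0$. By (3), $q(x')+\lambda_1x'\le q(z)+\lambda_1z$. Integrating and using (3) again gives

$$\int_0^{W'}q(x')+\lambda_1(\tau'-\sigma)(W')\le\int_0^{W'}q(z)\le w_0q(x_0)+(1+\delta)^{\kappa+1}\int_0^Wq(x).$$

Moreover, $\sigma(W')\le x_0w_0+\tau(W)$. Let $V'_j$ denote the value functions of the rounded instance. Lemma 1 and $q(x_0)\le\lambda_1x_0$ yield

$$\int_0^{W'}q(x')+V_j'(t-\tau'(W'))\le(1+\delta)^{\kappa+1}\int_0^Wq(x)+V_j'(t-\tau(W))+2\lambda_1x_0w_0.$$

Take expectations and use induction over the jobs. This gives $V_1'(D)\le(1+\delta)^{\kappa+1}V_1(D)+2K\lambda_1x_0w_0$. The last term is at most $2\delta E_0$, because $x_0\le D/M$.

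Finally, to run a policy for the modified instance, keep a virtual clock that also counts the time of the added work. ∎

### 4.3 Difficulty of the General Case

The following variant of a standard reduction (see [11]) shows why we approximate.

**Proposition 3.** *Computing $\mathcal E^*$ exactly is #P-hard, even for a sequence of jobs with at most two sizes each and the two speeds $1/2$ and $1$.*

*Proof.* Let $P(s)=2s^2$, so that $x_0=1$ and $q(x)=\max\{3-x,1\}$. Given positive integers $a_1,\dots,a_n$, let $W_k$ be uniform on $\{0,a_k\}$. Append a job of fixed size $b=2\sum a_k$. Put $X=\sum_{k\le n}W_k$ and $D=2b+2c$, for an integer $c\ge0$.

Every execution uses energy at least

$$\max\{X+b,\ 3(X+b)-D\}=X+b+2(X-c)^+.$$

Equality is attained by using pace $2$ on the first $n$ jobs and pace $\min\{2,(D-2X)/b\}\ge1$ on the last. The optimal values for $c$ and $c+1$ therefore differ by $2\,\mathbb P(X>c)$. This probability counts knapsack solutions, which is #P-hard. ∎

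## 5 Optimal Speed Policy for Power Laws

In this section $q(x)=x^{1-\alpha}$, with $\alpha>1$ and $x_0=0$.

### 5.1 Analytic Characterization

Set $C_0=0$. In reverse topological order, put $B_i=\sum_jC_jF^c_{ij}$, and let $Y_i$ be the largest bounded nonnegative solution on $[0,M_i]$ of

$$Y(w)=B_i(w)+\alpha\int_w^{M_i}(F_i^c)^{1/\alpha}\,Y^{1-1/\alpha}\,du.\tag{4}$$

Then define

$$C_i=\sum_jC_jF_{ij}(M_i)+\alpha\int_0^{M_i}(F_i^c)^{1/\alpha}\,Y_i^{1-1/\alpha}\,du,\qquad L_i=(Y_i/F_i^c)^{1/\alpha},\tag{5}$$

where $L_i$ is defined wherever $F_i^c>0$.

**Theorem 4.** *For arbitrary distributions $F_{ij}$, these quantities exist and $\mathcal E^*=C_1D^{1-\alpha}$. The infimum is unchanged if the deadline need only be met almost surely. It is then attained by running at speed $L_i(w)/t$ when job $i$ has received work $w$ and the remaining time is $t$.*

*Proof.* Drop the index $i$ from $Y,B,F^c,L$, and put $g(w)=\int_w^{M_i}(F^c)^{1/\alpha}$.

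*Existence.* Call a bounded measurable $Y\ge0$ a subsolution if it satisfies (4) with "$\le$". The function $g^\alpha$ is a subsolution. For any subsolution and any $e>0$, the function

$$y(u)=e+B(w)+\alpha\int_u^{M_i}(F^c)^{1/\alpha}Y^{1-1/\alpha}$$

dominates $Y$ on $[w,M_i]$. Hence $-(y^{1/\alpha})'\le(F^c)^{1/\alpha}$ there, which gives $Y\le(B^{1/\alpha}+g)^\alpha$.

The right side of (4) is monotone in $Y$. Iterating it from $(B(0)^{1/\alpha}+g)^\alpha$ gives a decreasing sequence, whose limit is a solution dominating every subsolution. So the largest solution exists, and it is monotone and positively homogeneous in the pair $(F^c,B)$. It satisfies

$$\max\{B,g^\alpha\}\le Y\le(B^{1/\alpha}+g)^\alpha.\tag{6}$$

*Almost-sure deadline.* Assume inductively that the value of each successor $j$ is $C_jt^{1-\alpha}$, with $0\cdot\infty=0$. Let $M'$ be the essential supremum of $W_i$. The case $M'=0$ is immediate.

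Take a profile with remaining time $t(w)=t_0-\tau(w)$, where $t(M')\ge0$. Put

$$r(w)=\frac{t(w)}{x(w)L(w)},\qquad\psi(r)=\alpha r^{1-\alpha}-(\alpha-1)r^{-\alpha}.$$

Since $\psi'(r)=\alpha(\alpha-1)r^{-\alpha-1}(1-r)$, the function $\psi$ has its maximum at $\psi(1)=1$. Apply the product rule to $Y(u)t(u)^{1-\alpha}$ and use (4) and (5). For $w<M'$, this gives

$$C_it_0^{1-\alpha}=\int_0^wF^cq(x)\psi(r)\,du+\sum_j\int_{[0,w]}C_jt(u)^{1-\alpha}\,dF_{ij}(u)+Y(w)t(w)^{1-\alpha}.\tag{7}$$

Let $w\uparrow M'$. An atom at $M'$ contributes $a=B(M'-)\,t(M')^{1-\alpha}$ to the cost. Since $Y\ge B$, the last term of (7) has lower limit at least $a$.

If the cost is finite, that term converges to $a$. When $B(M'-)>0$, this follows from (4) and $t(M')>0$. When $B(M'-)=0$, it follows from (6) and the bounds

$$B(w)t(w)^{1-\alpha}\le\sum_j\int_{(w,M')}C_jt(u)^{1-\alpha}\,dF_{ij}(u),\qquad g(w)^\alpha t(w)^{1-\alpha}\le\int_w^{M'}F^cq(x).$$

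The second bound is Hölder's inequality, and both right sides tend to zero. As $\psi\le1$, every profile therefore costs at least $C_it_0^{1-\alpha}$.

The proposed policy has $r=1$ and $t(w)=t_0\exp(-\int_0^wdu/L)$. This is positive for $w<M'$, by (6). Identity (7) shows that the policy costs at most $C_it_0^{1-\alpha}$.

*Deadline for all outcomes.* Simulate this policy with paces $(1-\delta)x+\delta D/M$, taking $x=0$ on the null events where it is undefined. The resulting policy is feasible and costs at most $(1-\delta)^{1-\alpha}C_1D^{1-\alpha}$. Let $\delta\to0$. ∎

### 5.2 Computation of the Solution via Discretization

A relative error $\delta$ in $L_i$ costs only $O(\delta^2)$ in energy, because $\psi'(1)=0$. The proof below also shows that the errors in $L_i$ do not grow along the graph.

**Theorem 5.** *For the power law and arbitrary distributions, a feasible policy with expected energy at most $(1+\varepsilon)\mathcal E^*$ can be computed in $O(A\varepsilon^{-1/2}\log^2(KR/\varepsilon))$ operations. It divides each job into $O(\varepsilon^{-1/2}\log(KR/\varepsilon))$ blocks of constant speed. For a single uniformly distributed job, $\Omega(\varepsilon^{-1/2})$ blocks are necessary.*

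*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$.

*Preparation.* Round the sizes as in Lemma 2 with parameter $\varepsilon$, without listing the grid. The rounded task has a feasible policy with paces at least $\varepsilon D/M$ and energy $(1+O(\varepsilon))\mathcal E^*$. On any outcome, that policy spends at most $M(\varepsilon D/M)^{1-\alpha}=\varepsilon^{1-\alpha}R^\alpha E_0$.

Now perturb each job. With probability $\theta=\varepsilon^\alpha/(KR^\alpha)$, give it size $M_i$ and a uniformly chosen successor. The energy of the preceding policy rises by at most $K\theta\,\varepsilon^{1-\alpha}R^\alpha E_0=\varepsilon E_0$. Conversely, any policy's energy before the perturbation is at most $(1-\theta)^{-K}$ times its energy afterwards.

We may therefore work with the perturbed task and the original $q$. Let $F^c_{ij},B_i,Y_i,C_i,L_i$ refer to this task.

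*Algorithm.* Put $\delta=\sqrt\varepsilon$ and $\tilde C_0=0$, and process the jobs in reverse topological order. For job $i$, let $B^\circ=\sum_j\tilde C_jF^c_{ij}$. Split $[0,M_i)$ greedily into maximal blocks $[a_{k-1},a_k)$ on which both $F_i^c$ and $B^\circ$ vary by a factor at most $1+\delta$. Let $\tilde F$ and $\tilde B$ be the step functions that take their values at the left ends of the blocks, with $\tilde B(M_i)=0$.

Solve (4) with data $(\tilde F,\tilde B)$. The solution $\tilde Y$ has the same jumps as $\tilde B$, and on each block

$$\tilde Y(w)^{1/\alpha}=\tilde Y(a_k-)^{1/\alpha}+\tilde F(w)^{1/\alpha}(a_k-w).$$

Define $\tilde C_i$ and $\tilde L_i$ by (5), using $\tilde C_j$, $\tilde F$ and $\tilde Y$. Run at speed $\tilde L_i(w)/t$.

Within a block $\tilde L_i'=-1$, so this speed is constant. The remaining time stays positive, except at the end of a job whose only successor is the exit. Thus the policy is feasible.

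*Cost.* On $[0,M_i)$, the function $F_i^c$ lies in $[\theta,1]$. The function $B^\circ$ either vanishes or varies by a factor at most $K/\theta$. Hence there are $O(\delta^{-1}\log(K/\theta))$ blocks. Each endpoint is found by binary search on the size grid, with $O(\log(KR/\varepsilon))$ evaluations per outgoing arc.

*Error.* Put $\gamma=(1+\delta)^\alpha$. We claim that $C_i\le\tilde C_i\le\gamma C_i$. If this holds for the successors of $i$, then

$$F_i^c\le\tilde F\le(1+\delta)F_i^c,\qquad B_i\le\tilde B\le(1+\delta)\gamma B_i.$$

Monotonicity and homogeneity give $Y_i\le\tilde Y\le(1+\delta)\gamma Y_i$. The integrand in (5) therefore increases by a factor at most $(1+\delta)\gamma^{1-1/\alpha}=\gamma$. This proves the claim.

The same bounds give $r=\tilde L_i/L_i=1+O(\delta)$ everywhere, so $\psi(r)\ge1-O(\varepsilon)$. Let $w\uparrow M_i$ in (7) and use induction over the jobs. The policy's energy is at most $C_1D^{1-\alpha}/(1-O(\varepsilon))$.

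*Lower bound.* Take one job uniform on $[0,1]$ and $D=1$. Consider $N$ blocks of lengths $l_k$, and let $f_k$ be the mean of $1-w$ on block $k$. By Hölder's inequality, the energy is at least $(\sum_kl_kf_k^{1/\alpha})^\alpha$. The second derivative of $z^{1/\alpha}$ is at most $-(\alpha-1)/\alpha^2$ on $(0,1]$, so

$$\sum_kl_kf_k^{1/\alpha}-\int_0^1(1-w)^{1/\alpha}\,dw\ge\frac{\alpha-1}{24\alpha^2}\sum_kl_k^3\ge\frac{\alpha-1}{24\alpha^2N^2}.$$

The integral equals $(\mathcal E^*)^{1/\alpha}$. Thus the relative excess energy is $\Omega(N^{-2})$. ∎

## 6 Optimal Speed Policy for General Power Functions

### 6.1 Analytic Characterization

For this subsection, suppose that $x_0>0$ and that $q$ is constant beyond some $x_1$. We may then restrict paces to $[x_0,x_1]$. Extend each $V_j$ to the left of $d_j$ with slope $-\lambda_1$.

**Theorem 6.** *Under these assumptions, the infimum in (2) is attained. A feasible profile $x$ is optimal if and only if there are a number $\eta\ge0$ and measurable functions $\xi_j$ such that:*

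1. *$\eta=0$ unless the constraint in (2) is tight;*
2. *$-\xi_j(w)\in\partial V_j(t-\tau(w))$ for $F_{ij}$-almost every $w$;*
3. *for almost every $w$, the pace $x(w)$ minimizes $F_i^c(w)q(x)+m(w)x$ over $[x_0,x_1]$, where*

$$m(w)=\eta+\sum_j\int_{(w,M_i]}\xi_j\,dF_{ij}.$$

Thus the scheduler minimizes energy plus the cost of time. The cost of a unit of time, $m/F_i^c$, is its conditional expected value to the next job, plus a term for the worst-case constraint.

*Proof.* Put $T=t-\max_jd_j$ and $V_j^\circ(\xi)=\inf_r\{V_j(r)+\xi r\}$. The latter function is concave and continuous on $[0,\lambda_1]$. Consider

$$\mathcal L(x,\xi,\eta)=\int F_i^cq(x)\,dw+\sum_j\int\big[V_j^\circ(\xi_j)-\xi_j(t-\tau)\big]\,dF_{ij}+\eta(\tau(M_i)-T).$$

Here $x\in L^2(dw)$ takes values in $[x_0,x_1]$, each $\xi_j\in L^2(F_{ij})$ takes values in $[0,\lambda_1]$, and $\eta\in[0,2\lambda_1]$. A continuous convex–concave function on a product of nonempty bounded closed convex subsets of Hilbert spaces has a saddle point [17, Chapter VI, Proposition 2.1]. This applies to $\mathcal L$.

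Maximizing over $(\xi,\eta)$ gives the objective of (2) plus $2\lambda_1\Delta$, where $\Delta=(\tau(M_i)-T)^+$. If $\Delta>0$, replacing $\tau$ by $\max\{x_0w,\tau-\Delta\}$ removes this penalty at a cost of at most $\lambda_1\Delta$. The minimizers are therefore exactly the optimal feasible profiles.

By Fubini's theorem, the part of $\mathcal L$ that depends on $x$ is $\int(F_i^cq(x)+mx)\,dw$. Hence the saddle conditions are conditions 1–3. Conversely, if these conditions hold, every feasible $x'$ has cost at least $\mathcal L(x',\xi,\eta)\ge\mathcal L(x,\xi,\eta)$, and the last quantity is the cost of $x$. ∎

### 6.2 Efficient Computation

We return to the general assumptions of Section 3. For finitely supported laws, let $S$ be $A$ plus the number of triples (job, size, successor) of positive probability.

**Theorem 7.** *Let $q$ be positive, convex and nonincreasing, and let it satisfy (1). Algorithm 1 computes a feasible policy and a number $\tilde E$ such that*

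$$\text{expected energy of the policy}\ \le\ \tilde E\ \le\ (1+\varepsilon)\mathcal E^*.$$

*The number of operations is*

- *$O(S\varepsilon^{-1}\log^4(SR/\varepsilon))$ if the laws are given as finite lists;*
- *$O(A\varepsilon^{-2}\log^5(AR/\varepsilon))$ for arbitrary laws, given by their distribution functions.*

*The hidden constants are polynomial in $\kappa$.*

Take $\delta$ to be a sufficiently small absolute multiple of $\varepsilon/\kappa$. Apply Lemma 2, omitting part (c) for finite lists. From now on, $q,x_0,\kappa,\lambda_1$ and $S$ refer to the modified instance.

**The block graph.** For job $i$, let $a_1<\dots<a_N$ consist of $M_i$ and the sizes of positive probability, and put $a_0=0$. For each $k$, create a *work node* with work $a_k-a_{k-1}$, followed by a *chance node*.

The chance node leads to the next work node if $k<N$, and to the start of each successor that can follow size $a_k$. Its arcs carry the conditional probabilities given $W_i\ge a_k$, chosen arbitrarily if this event is null. The last chance node has an arc to every member of $\mathrm{Succ}(i)$. Arcs may have probability zero.

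This graph has $n=O(S)$ nodes and $O(S)$ arcs. Let $d_v\le D$ be $x_0$ times the largest work on a path from node $v$. By Jensen's inequality, a constant pace is best within a block. Thus, for $t\ge d_v$, equation (2) becomes

$$V_v(t)=\min_{x\ge x_0,\ t-wx\ge d_u}\{wq(x)+V_u(t-wx)\}\qquad\text{or}\qquad V_v(t)=\sum_up_{vu}V_u(t).\tag{8}$$

The first formula is for a work node with work $w$ and successor $u$. The second is for a chance node.

**The functions stored.** Set

$$\lambda_0=\frac{\delta E_0}{D},\qquad b=\Big\lceil\ln\frac{2\lambda_1}{\delta\lambda_0}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{n\Gamma}{\delta}\Big\rceil,\qquad h_{\min}=2^{-J}D.$$

The *price* of a convex function $V:\mathbb R\to\mathbb R$ is $\Lambda_V(t)=-V'(t+)$. We use two classes of functions.

- $V$ is *admissible from $d$* if it is convex with finitely many affine pieces, all its prices lie in $[\lambda_0,2\lambda_1]$, and its prices on $[d,\infty)$ are at most $\lambda_1$.
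- $V$ has a *wall at $d$* if, in addition, its price is $2\lambda_1$ on $(-\infty,d)$.

**The work operator.** For $U$ with a wall at $d$, put

$$\mathsf T_wU(t)=\min_{x\ge x_0}\{wq(x)+U(t-wx)\}.$$

This infimal convolution is computed by merging two sorted lists of slopes, and it has a wall at $d+wx_0$. If $t\ge d+wx_0$ and $w>0$, every minimizer satisfies $t-wx\ge d$, because $q$ is $\lambda_1$-Lipschitz. Conjugate duality gives

$$\mathsf T_wU(t)=\max_\lambda\{U^\circ(\lambda)+wH(\lambda)-\lambda t\},\qquad U^\circ(\lambda)=\min_r\{U(r)+\lambda r\}.\tag{9}$$

Here $\lambda$ ranges over the finitely many prices of $U$ and $q$ that lie between the extreme prices of $U$. Convexity of $q$ also gives $\mathsf T_{w+w'}=\mathsf T_w\mathsf T_{w'}$.

**The rounding operator.** Let $V$ be admissible from $d\in[0,D]$. A *cell* is a dyadic subinterval $[a,a+h]$ of $[0,D]$ with $h\ge h_{\min}$. It is *light* if

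$$a\ge d\qquad\text{and}\qquad\Lambda_V(a-bh)\le(1+\delta)\,\Lambda_V(a+(b+1)h).$$

Starting from $[0,D]$, bisect each cell that is not light, has $h>h_{\min}$, and has $a+h\ge d$. Call the final cells *leaves*.

Define $\mathsf R_dV$ by interpolating $V$ at $d$ and at all leaf endpoints in $[d,D]$. Extend it with price $2\lambda_1$ to the left of $d$ and price $\lambda_0$ to the right of $D$. Then $\mathsf R_dV$ has a wall at $d$, and $\mathsf R_dV\ge V$ on all of $\mathbb R$.

> **Algorithm 1.**
>
> 1. Modify the instance and build the block graph as above.
> 2. At the exit, let $\tilde V_0(t)=\lambda_0(D-t)$ for $t\ge0$, with a wall at $0$.
> 3. In reverse topological order, set $\tilde V_v=\mathsf R_{d_v}\mathsf T_w\tilde V_u$ at a work node and $\tilde V_v=\mathsf R_{d_v}\sum_up_{vu}\tilde V_u$ at a chance node.
> 4. Return $\tilde E=\tilde V_{\rm start}(D)$. Online, at a work node with time $t$ left, use a pace attaining the minimum in $\mathsf T_w\tilde V_u(t)$.

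### 6.3 Error Analysis

Put $\beta=8\delta$. Let $Z$ have density $\frac12e^{-|z|}$, and let $I_hV$ be the linear interpolant of $V$ on the grid $h\mathbb Z$. For $t\in[0,D]$, define

$$\Phi_hV(t)=4I_hV(t)-3\,\mathbb E\,V(t+\beta h+hZ),\qquad\Psi V(t)=\max\Big\{V(t),\ \max_h\Phi_hV(t)\Big\},$$

where $h$ ranges over the cell lengths. These functions appear only in the analysis.

The difference $\Psi V-V$ is a reserve from which interpolation errors are paid. We show that interpolation hardly increases $\Psi V$, and that work increases it by little more than the energy spent. Averaging needs no estimate: $\Psi V(t)$ is a maximum of linear functionals of $V$, so

$$\Psi\Big(\sum_up_uV_u\Big)\le\sum_up_u\,\Psi V_u.\tag{10}$$

**Lemma 8 (local estimates).** *Let $V$ be admissible, and put $\lambda=\Lambda_V(t)$ and $\omega=\mathbb E|\Lambda_V(t+hZ)-\lambda|$. Then*

$$I_hV(t)+h(3\beta\lambda-4\omega)\le\Phi_hV(t)\le V(t)+h(3\beta\lambda-\omega/2).\tag{11}$$

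*The downward jumps of $\Lambda_V$ in $[t-h,t+h]$ total at most $6\omega$. For $0\le u\le\beta$, we also have $\mathbb E|\Lambda_V(t+uh+hZ)-\lambda|\le2\omega$.*

*Proof.* Let $\mu=V''$ be the measure formed by these jumps. For $z\ge0$, both $\mathbb P(Z>z)$ and $\mathbb E(Z-z)^+$ equal $e^{-z}/2$. Therefore

$$\omega=\tfrac12\int e^{-|y-t|/h}\,\mu(dy),\qquad\mathbb E\,V(t+hZ)-V(t)=h\omega.$$

The first identity gives $\mu([t-h,t+h])\le2e\omega\le6\omega$. Shifting $Z$ by $u\le\beta$ multiplies its density by at most $e^\beta\le2$, which proves the last assertion. Integrating that assertion over $u\in[0,\beta]$ gives

$$\big|\mathbb E\,V(t+hZ)-\mathbb E\,V(t+\beta h+hZ)-\beta h\lambda\big|\le2\beta h\omega.$$

On a cell $[a,a+h]$ containing $t$, the interpolation error $I_hV(t)-V(t)$ is the integral against $\mu$ of

$$\frac{(\min\{t,y\}-a)(a+h-\max\{t,y\})}{h}\le\frac h4\Big(1-\frac{|y-t|}h\Big)^2\le\frac h4e^{-|y-t|/h}.$$

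Thus $0\le I_hV(t)-V(t)\le h\omega/2$. Substituting these estimates into $\Phi_h$, with $\beta\le1/12$, proves (11). ∎

**Lemma 9 (rounding).** *If $V$ is admissible from $d\in[0,D]$, then $\bar V=\mathsf R_dV$ has $O(Jb^2/\delta)$ pieces, and*

$$\Psi\bar V\le\Psi V+\lambda_1h_{\min}\qquad\text{on }[d,D].$$

*Proof.* Fix a cell length $h$. At most one cell has $a<d\le a+h$. For each other bisected cell, $\ln\Lambda_V$ drops by more than $\ln(1+\delta)$ on the window $(a-bh,\,a+(b+1)h]$. Each point lies in at most $2b+1$ such windows, and the total drop is at most $\ln(2\lambda_1/\lambda_0)\le b$. Summing over the $J$ lengths gives the bound on the number of pieces.

Now fix $t\in[d,D]$ and a leaf containing $t$, of length $h^*$. We bound each term in $\Psi\bar V(t)$.

*The term $\bar V(t)$ and the lengths $h<h^*$.* If the leaf is not light, then $h^*=h_{\min}$. There are no smaller lengths, and $\bar V(t)\le V(t)+\lambda_1h_{\min}$.

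Suppose the leaf is light, and put $\lambda=\Lambda_V(t)$. Within distance $bh^*$ of $t$, the price of $V$ differs from $\lambda$ by at most $\delta\lambda$. At length $h^*$, we therefore have $\omega\le\delta\lambda+2\lambda_1e^{-b}\le2\delta\lambda$. Since $\bar V(t)=I_{h^*}V(t)$, the lower bound in (11) gives

$$\Phi_{h^*}V(t)\ge\bar V(t)+2\beta h^*\lambda.$$

Lightness also gives $\Lambda_{\bar V}(t)\le(1+\delta)\lambda$. For $h\le h^*/2$, the upper bound in (11) yields

$$\Phi_h\bar V(t)\le\bar V(t)+\tfrac32(1+\delta)\beta h^*\lambda\le\Phi_{h^*}V(t).$$

*The lengths $h\ge h^*$.* Let $[a,a+h]$ be the cell of length $h$ containing the leaf. If $a\ge d$, both its endpoints are interpolation points, so $I_h\bar V(t)=I_hV(t)$. As $\bar V\ge V$ everywhere, it follows that $\Phi_h\bar V(t)\le\Phi_hV(t)$.

If $a<d$, the price of $\bar V$ jumps by at least $\lambda_1$ at $d\in[t-h,t]$. Lemma 8, applied to $\bar V$, gives $\omega\ge\lambda_1/6$. Since $\Lambda_{\bar V}(t)\le\lambda_1$ and $\beta\le1/36$, (11) gives $\Phi_h\bar V(t)\le\bar V(t)$, which was bounded above. ∎

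**Lemma 10 (work).** *Put $c=180\beta$ and $\zeta=(1+c)^{\kappa+1}(1-c)^{-\kappa}=1+O(\kappa\delta)$. Let $U$ have a wall at $d\ge0$. If $x\ge x_0$, $r\ge d$ and $r+wx\le D$, then*

$$\Psi(\mathsf T_wU)(r+wx)\le\Psi U(r)+\zeta wq(x).$$

*Proof.* For $0\le u\le w$, put $U_u=\mathsf T_uU$ and $t_u=r+ux$. The functions $\phi_0(u)=U_u(t_u)$ and $\phi_h(u)=\Phi_hU_u(t_u)$ are Lipschitz. Almost everywhere, the derivative of their maximum equals the derivative of any function attaining it. It suffices to bound that derivative by $\zeta q(x)$.

The identity $\mathsf T_{u+u'}=\mathsf T_{u'}\mathsf T_u$ gives $\phi_0'\le q(x)$ almost everywhere.

Suppose that $\phi_h$ attains the maximum at $u$. Write $\Lambda$ for the price of $U_u$, and define $\lambda$ and $\omega$ at $t_u$ as in Lemma 8. Since $\phi_h(u)\ge\phi_0(u)$, inequality (11) gives

$$\omega\le6\beta\lambda.$$

Also $\lambda\le\lambda_1$, because $t_u\ge d+ux_0$.

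By (9), the function $(u,t)\mapsto U_u(t)$ has partial derivatives $H(\Lambda)$ and $-\Lambda$ away from finitely many lines. Since $H$ is strictly increasing, none of these lines is parallel to an axis. Excluding finitely many $u$, we may assume that $t_u$ is interior to its cell and that the cell's endpoints avoid these lines.

The function $H$ is concave, increasing and nonnegative. Hence, for every $\lambda'>0$,

$$|H(\lambda')-H(\lambda)|\le\frac{H(\lambda)}{\lambda}\,|\lambda'-\lambda|.$$

The derivative of $I_hU_u(t_u)$ is a convex combination of $H(\Lambda)$ at the cell's endpoints, minus $x$ times the mean price on the cell. All these prices are within $6\omega$ of $\lambda$, by Lemma 8. Thus

$$\frac{d}{du}I_hU_u(t_u)\le H(\lambda)-x\lambda+6\omega\Big(\frac{H(\lambda)}\lambda+x\Big).$$

Differentiating under the expectation and using the last assertion of Lemma 8 gives

$$\frac d{du}\mathbb E\,U_u(t_u+\beta h+hZ)\ge H(\lambda)-x\lambda-2\omega\Big(\frac{H(\lambda)}\lambda+x\Big).$$

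Combine these bounds with weights $4$ and $-3$, and use $30\omega\le c\lambda$. With $\rho=(1-c)/(1+c)$, we obtain

$$\phi_h'(u)\le(1+c)\big(H(\lambda)-\lambda\rho x\big)\le(1+c)\,q(\rho x)\le\zeta q(x).$$

The last two inequalities are (3). ∎

*Proof of Theorem 7.* **Feasibility.** The online rule preserves $t\in[d_v,D]$ at every node. If a job ends inside a block, we advance the virtual clock to the end of that block. The remaining time is then at least $d_j$ for every successor $j$ of the job, including successors of probability zero. So the policy is feasible.

Rounding only increases functions, and $\tilde V_0\ge0$ on $[0,D]$. By induction, the expected energy from state $(v,t)$ is at most $\tilde V_v(t)$.

**Accuracy.** Let $n_v$ be the largest number of non-exit nodes on a path from $v$. We claim that, for $t\in[d_v,D]$,

$$\Psi\tilde V_v(t)\le\zeta V_v(t)+2\delta E_0+n_v\lambda_1h_{\min}.\tag{12}$$

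At the exit, (11) gives $\Psi\tilde V_0\le(1+3\beta)\lambda_0D\le2\delta E_0$. At a chance node, the claim follows from Lemma 9, (10) and induction.

At a work node, let $x$ attain the minimum in (8). Lemmas 9 and 10 give

$$\Psi\tilde V_v(t)\le\zeta wq(x)+\Psi\tilde V_u(t-wx)+\lambda_1h_{\min}.$$

Induction now proves (12). The factor $\zeta$ multiplies only the energy of the current block, so it does not compound along a path.

Our choice of $J$ ensures that $n\lambda_1h_{\min}\le\delta E_0$. Since $\tilde V_v\le\Psi\tilde V_v$, Lemma 2 yields

$$\tilde E\le\zeta V_{\rm start}(D)+3\delta E_0\le(1+O(\kappa\delta))\,\mathcal E^*\le(1+\varepsilon)\mathcal E^*,$$

where $\mathcal E^*$ is the optimum of the original instance.

**Running time.** By Lemmas 2 and 9, the function $q$ and all stored functions have at most $p=O(\delta^{-1}\log^3(SR/\delta))$ pieces. A node with $k$ outgoing arcs takes $O(kp\log(kp))$ operations to merge the lists and perform the binary searches for rounding. The total is $O(Sp\log(Sp))$, which is the first bound.

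For arbitrary laws, Lemma 2(c) gives $S=O(A\delta^{-1}\log(KR/\delta))$, and the second bound follows. Finally, $1/\delta=O(\kappa/\varepsilon)$ and $\log\Gamma=O(\kappa\log(\kappa R/\delta))$ with absolute constants, so the dependence on $\kappa$ is polynomial. ∎

## 7 Conclusion and Future Work

For convex power functions of polynomial growth and for finite speed sets, a nearly optimal policy for a stochastic DAG task can be computed at a cost nearly linear in the size of the task. In the model of [1], the excess energy can be made to decay quadratically in the number of blocks, up to logarithms, with no regularity assumption on the distributions.

Three questions remain open.

- *Dependence on accuracy.* We do not know whether the exponents of $1/\varepsilon$ in Theorem 7 are optimal. The improvement over stagewise error budgets concerns deep graphs.
- *Steep power functions.* Our cost is polynomial in $\kappa$. A logarithmic dependence would help with processors whose adjacent speeds have very different efficiencies.
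- *Nonconvex decisions.* Switching overheads and a free choice of job order can destroy convexity of the value functions. The present analysis does not cover them.
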